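# A short convergence proof for receding-horizon control in infinite-horizon aggregative games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of the convergence theorem of Fele, De Paola, Angeli and Strbac for aggregative games with compact periodic constraints. The theorem concerns receding-horizon updates that are upper semi-continuous, preserve feasibility, reduce a Lyapunov function whenever they alter the plan, and leave it unaltered only if the players aligned with the prediction window are optimal. From any feasible periodic plan, the predicted and implemented strategies then approach the set of periodic equilibria. The original proof relies on limit sets, an invariance principle and set convergence. These are replaced by the extreme value theorem, applied to trajectory segments of one period, and a telescoping sum. When upper semi-continuity means closed graph, as in the original work, the argument also bounds the number of instants spent away from equilibrium, uniformly over all feasible solutions.

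## 1. Introduction

This note considers self-interested agents that repeat a task with a common period and whose costs are coupled through an aggregate of their actions. In the scheme of Fele et al. (2018), the agents hold a plan for one period, implement its first action, rotate the plan and revise it. The main result of that work (Theorem 13 in the arXiv version) establishes feasibility of the plans and convergence to the set of periodic equilibria. Our purpose is to prove it by simpler means.

Earlier work and the contributions of the note are discussed below. Section 2 recalls the game, and Section 3 presents the scheme and the results. Section 4 illustrates the continuity assumption and Section 5 concludes. The whole proof of the theorem consists of Lemma 4 and Appendix A.

### 1.1. Relevant work - Aggregative games and receding horizon control

The equilibria of interest are of Wardrop type: each player regards the aggregate as fixed (Paccagnan et al., 2019). Receding-horizon games have also been studied with a generalized Nash equilibrium computed at every step. In that setting, stability has been obtained from a potential structure (Hall et al., 2022) or by filtering the equilibrium input (Tatarenko and Bemporad, 2026). These results do not cover the general set-valued revisions considered here.

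For such revisions, the only proof known to us is the original one, which has three stages. First, weak invariance of the $\omega$-limit set (Goebel et al., 2012) is used to show that the dynamics on this set is a rotation. The set is then split by phase, and its points are identified with equilibria. Finally, the implemented strategy is handled through outer limits and continuity of set-valued mappings (Rockafellar and Wets, 1998).

### 1.2. Relevant work - Descent methods and value loss

The convergence theory of set-valued descent methods goes back to Zangwill (1969) and Meyer (1976); a LaSalle-type version is given by Cortés et al. (2005). Such results locate the accumulation points of a trajectory. We borrow instead the value-loss argument of turnpike theory (Radner, 1961): if every instant spent far from a target costs a fixed amount, a finite budget permits only finitely many such instants.

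In the present problem a single step far from equilibrium may cost nothing, because only some players need to be tested at that step. The loss is therefore measured over a whole period. Measuring Lyapunov decrease over a window is also an established idea (Aeyels and Peuteman, 1998). None of these results is invoked in the proofs.

### 1.3. Novel contributions

- A proof of the theorem, under its original assumptions, that uses no limit set, invariance principle or set convergence. One estimate covers both the predicted and the implemented strategy.
- For updates with closed graph, a bound on the number of instants at which either strategy is at least $\varepsilon$ away from equilibrium.

Two elementary steps are retained from Fele et al. (2018) and proved again here. One is the induction for feasibility. The other is the observation that, without descent, the plan only rotates and each player is found optimal in turn.

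**Notation.** Let $\mathbb N=\{0,1,\dots\}$ and fix a period $T\ge1$. For a signal $x$ on $\mathbb N$, write
$$x_{\langle t\rangle}=(x(t),\dots,x(t+T-1)),$$
which is $x_{\langle t,0\rangle}$ in the original notation. For a set $\mathcal A$ of signals, $\mathcal A_{\langle t\rangle}=\{x_{\langle t\rangle}:x\in\mathcal A\}$. Bold letters denote plans of length $T$, with time components $\mathbf x_{\{0\}},\dots,\mathbf x_{\{T-1\}}$.

## 2. Infinite-time Horizon Aggregative Game

Each player $i\in\mathcal N=\{1,\dots,N\}$ acts in a subset $\mathcal X_i$ of a Euclidean space, and $\mathcal X=\prod_i\mathcal X_i$. Under a strategy $x:\mathbb N\to\mathcal X$, player $i$ pays the long-run average of the stage cost $\pi(\sigma(x(t)),x_i(t))$.

**Assumption 1.** The aggregation $\sigma:\mathcal X\to\mathbb R^m$ and the stage cost $\pi$ are continuous.

### 2.1. Heterogeneous Periodic Constraints

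Player $i$ has an offset $\vartheta_i\in\{0,\dots,T-1\}$ and a compact set $\widehat{\mathcal X}_i\subseteq\mathcal X_i^T$. Feasibility means that $x_{i\langle\vartheta_i+kT\rangle}\in\widehat{\mathcal X}_i$ for all $k\in\mathbb N$. The feasible periodic strategies therefore form the set
$$\widetilde{\mathcal K}=\{x:\mathbb N\to\mathcal X\ :\ x\text{ is }T\text{-periodic},\ \ x_{i\langle\vartheta_i\rangle}\in\widehat{\mathcal X}_i\ \ \forall i\in\mathcal N\}.$$
Each $\widetilde{\mathcal K}_{\langle t\rangle}$ is compact, since it equals $\prod_i\widehat{\mathcal X}_i$ up to a permutation of coordinates. The convexity of costs and constraints assumed in the original model is not needed.

### 2.2. Equilibrium Characterization

The cost of an individual plan $\mathbf y_i$ against a population plan $\mathbf x$ is
$$J_i(\mathbf y_i,\mathbf x)=\sum_{\tau=0}^{T-1}\pi\big(\sigma(\mathbf x_{\{\tau\}}),\mathbf y_{i\{\tau\}}\big).$$
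The set $\widetilde{\mathcal W}$ of *periodic aggregative equilibria* consists of all $w\in\widetilde{\mathcal K}$ such that, for every player $i$,
$$J_i(w_{i\langle t\rangle},w_{\langle t\rangle})\le J_i(u_{i\langle t\rangle},w_{\langle t\rangle})\qquad\forall u\in\widetilde{\mathcal K}.\tag{1}$$
The original definition imposes (1) at $t=0,T,2T,\dots$ Each side is the sum of a periodic sequence over one period, so neither depends on $t$. Hence (1) may be checked at $t=\vartheta_i$. By Assumption 1, each $\widetilde{\mathcal W}_{\langle t\rangle}$ is closed in $\widetilde{\mathcal K}_{\langle t\rangle}$, and so is compact.

## 3. Receding-horizon framework

Let $\mathfrak S\mathbf x=(\mathbf x_{\{1\}},\dots,\mathbf x_{\{T-1\}},\mathbf x_{\{0\}})$ be the rotation of a plan. Let $\mathfrak M:\mathcal X^T\times\{0,\dots,T-1\}\rightrightarrows\mathcal X^T$ be an update map, whose second argument is always read modulo $T$. A *solution* of the scheme consists of predicted strategies $\phi(t)\in\mathcal X^T$ and implemented actions $\psi(t)\in\mathcal X$ with
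$$\phi(t+1)\in\mathfrak M(\mathfrak S\phi(t),t),\qquad\psi(t)=\phi_{\{0\}}(t)\qquad\forall t\in\mathbb N.\tag{2}$$

### 3.1. Properties of the RH mapping

The Lyapunov function is $V(\mathbf x)=\sum_{\tau=0}^{T-1}g(\mathbf x_{\{\tau\}})$, with $g:\mathcal X\to[0,\infty)$ continuous. By the definition of $\mathfrak S$,
$$V(\mathfrak S\mathbf x)=V(\mathbf x),\qquad\mathfrak Sw_{\langle t\rangle}=w_{\langle t+1\rangle}\quad\forall w\in\widetilde{\mathcal K}.\tag{3}$$
The following conditions are those of Fele et al. (2018, Assumption 9).

**Assumption 2.** There is a function $\rho$, with $\rho(0)=0$ and $\rho(r)>0$ for $r>0$, such that the following hold for every $\theta$ and every $\mathbf x\in\mathcal X^T$.

- **(a)** The mapping $\mathfrak M(\cdot,\theta)$ is upper semi-continuous, in the sense that its graph is closed in $\mathcal X^T\times\mathcal X^T$.
- **(b)** If $\mathbf x\in\widetilde{\mathcal K}_{\langle\theta+1\rangle}$, then $\mathfrak M(\mathbf x,\theta)\subseteq\widetilde{\mathcal K}_{\langle\theta+1\rangle}$.
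- **(c)** If $\mathbf x^+\in\mathfrak M(\mathbf x,\theta)$, then $V(\mathbf x^+)\le V(\mathbf x)-\rho(\|\mathbf x^+-\mathbf x\|)$.
- **(d)** If $\mathbf x\in\mathfrak M(\mathbf x,\theta)$, then $\mathfrak M(\mathbf x,\theta)=\{\mathbf x\}$ and
$$J_i(\mathbf x_i,\mathbf x)=\min_{\mathbf y_i\in\widehat{\mathcal X}_i}J_i(\mathbf y_i,\mathbf x)\qquad\text{whenever }\vartheta_i\equiv\theta+1\pmod T.$$

Point (a) follows the original paper, whose proofs use upper semi-continuity and closedness of the graph interchangeably. The definition through neighbourhoods can differ from this one when the values of $\mathfrak M$ are not closed. It is covered by Proposition 7.

### 3.2. Convergence and equilibrium results

The analysis considers all the ways in which the scheme can evolve during one period.

**Definition 3 (Segment).** A *segment of phase* $\theta\in\{0,\dots,T-1\}$ is a tuple $\xi=(\mathbf x^0,\dots,\mathbf x^T)\in\prod_{s=0}^T\widetilde{\mathcal K}_{\langle\theta+s\rangle}$ such that
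$$\mathbf x^{s}\in\mathfrak M(\mathfrak S\mathbf x^{s-1},\theta+s-1),\qquad s=1,\dots,T.\tag{4}$$
Its *loss* and its *output* are
$$D(\xi)=V(\mathbf x^0)-V(\mathbf x^T),\qquad Y(\xi)=\big(\mathbf x^0_{\{0\}},\dots,\mathbf x^{T-1}_{\{0\}}\big).$$

**Lemma 4.** *Let Assumption 2(c)-(d) hold and let $\xi$ be a segment of phase $\theta$. Then $D(\xi)\ge0$. If $D(\xi)=0$, then $\mathbf x^0=Y(\xi)=w_{\langle\theta\rangle}$ for some $w\in\widetilde{\mathcal W}$.*

*Proof.* Adding the inequalities (c) along the segment and using (3) gives
$$D(\xi)\ge\sum_{s=1}^{T}\rho\big(\|\mathbf x^{s}-\mathfrak S\mathbf x^{s-1}\|\big)\ge0.$$
Suppose that $D(\xi)=0$, so that $\mathbf x^s=\mathfrak S\mathbf x^{s-1}$ for $s=1,\dots,T$. Write $\mathbf x^0=w_{\langle\theta\rangle}$ with $w\in\widetilde{\mathcal K}$. By (3), $\mathbf x^s=w_{\langle\theta+s\rangle}$, whose first component is $w(\theta+s)$. Thus $Y(\xi)=w_{\langle\theta\rangle}$.

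Given a player $i$, choose $s\in\{1,\dots,T\}$ with $\theta+s\equiv\vartheta_i\pmod T$. For this $s$, inclusion (4) reads
$$w_{\langle\vartheta_i\rangle}\in\mathfrak M(w_{\langle\vartheta_i\rangle},\vartheta_i-1).$$
Since $u_{i\langle\vartheta_i\rangle}\in\widehat{\mathcal X}_i$ for every $u\in\widetilde{\mathcal K}$, point (d) yields (1) at $t=\vartheta_i$. As $i$ was arbitrary, $w\in\widetilde{\mathcal W}$. $\square$

The main result can now be stated. Conditions (5a)-(5c) are the theorem of Fele et al. (2018), while the last assertion is an addition.

**Theorem 5.** *Let Assumptions 1 and 2 hold. For every solution of (2) with $\phi(0)\in\widetilde{\mathcal K}_{\langle0\rangle}$, the minima below exist and*
$$\phi(t)\in\widetilde{\mathcal K}_{\langle t\rangle}\qquad\forall t\in\mathbb N,\tag{5a}$$
$$\lim_{t\to\infty}\ \min_{\mathbf x\in\widetilde{\mathcal W}_{\langle t\rangle}}\|\phi(t)-\mathbf x\|=0,\tag{5b}$$
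$$\lim_{t\to\infty}\ \min_{\mathbf x\in\widetilde{\mathcal W}_{\langle t\rangle}}\|\psi_{\langle t\rangle}-\mathbf x\|=0.\tag{5c}$$
*Moreover, for every $\varepsilon>0$ there is $\delta>0$, independent of the solution, such that all but at most $T\,V(\phi(0))/\delta$ instants $t$ satisfy*
$$\exists w\in\widetilde{\mathcal W}:\qquad\|\phi(t)-w_{\langle t\rangle}\|<\varepsilon\quad\text{and}\quad\|\psi_{\langle t\rangle}-w_{\langle t\rangle}\|<\varepsilon.\tag{6}$$

*Proof.* See Appendix A. $\square$

Since $V$ is bounded on $\widetilde{\mathcal K}_{\langle0\rangle}$, the number of exceptional instants is bounded uniformly over all feasible initial plans and all selections from $\mathfrak M$. As in the original theorem, convergence is to a set: the equilibrium in (6) may depend on $t$.

**Remark 6.** The proof of Theorem 5 does not use the clause $\mathfrak M(\mathbf x,\theta)=\{\mathbf x\}$ of point (d). Nor does it require continuity or monotonicity of $\rho$.

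The original conclusions do not depend on the convention adopted in point (a).

**Proposition 7.** *Conditions (5a)-(5c) remain valid if, among the hypotheses of Theorem 5, Assumption 2(a) is replaced by:*

**(a′)** *For all $\mathbf x$ and $\theta$ and every relatively open $U\subseteq\mathcal X^T$ containing $\mathfrak M(\mathbf x,\theta)$, one has $\mathfrak M(\mathbf x',\theta)\subseteq U$ for all $\mathbf x'$ sufficiently close to $\mathbf x$.*

*Proof.* See Appendix B. $\square$

## 4. Example

A scalar game shows why Proposition 7 does not include the uniform bound. Take $N=T=1$, $\mathcal X=\widehat{\mathcal X}_1=[0,1]$ and $\sigma(x)=\pi(\cdot,x)=V(x)=x$. The only periodic equilibrium is the zero strategy. Both updates below satisfy (b)-(d) with $\rho(r)=r$.

The update $\mathfrak M(x)=[0,x/2]$ has closed graph. A segment starting at $x\ge\varepsilon$ loses at least $\varepsilon/2$, so Theorem 5 holds with $\delta=\varepsilon/2$.

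Now let $\mathfrak M(x)=\{x^2\}$ for $x<1$ and $\mathfrak M(1)=[0,1)$. Condition (a′) holds at $x<1$ by continuity, and at $x=1$ because every value of $\mathfrak M$ is contained in $\mathfrak M(1)$. The graph is not closed, as it omits $(1,1)$. All solutions tend to zero, but those starting just below $1$ stay above $1/2$ for arbitrarily long times.

## 5. Conclusions

Under the assumptions of Fele et al. (2018), convergence of the receding-horizon scheme follows from a fact about a single period: a segment without loss both predicts and implements an equilibrium. For updates with closed graph, compactness turns this fact into a fixed loss for every segment far from equilibrium. The initial value of the Lyapunov function then limits the number of such segments. The constant $\delta$ is not explicit in general, and its estimation for specific better-response maps is left for future work.

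## Appendix A. Proof of Theorem 5

*Condition (5a):* If $\phi(t)\in\widetilde{\mathcal K}_{\langle t\rangle}$, then $\mathfrak S\phi(t)\in\widetilde{\mathcal K}_{\langle t+1\rangle}$ by (3), and $\phi(t+1)\in\widetilde{\mathcal K}_{\langle t+1\rangle}$ by (b). The claim follows by induction.

*Condition (6):* Fix $\varepsilon>0$. Call a segment $\xi$ of phase $\theta$ *near* if some $w\in\widetilde{\mathcal W}$ satisfies
$$\|\mathbf x^0-w_{\langle\theta\rangle}\|<\varepsilon\quad\text{and}\quad\|Y(\xi)-w_{\langle\theta\rangle}\|<\varepsilon,$$
and *far* otherwise.

By (a), the segments of phase $\theta$ form a closed subset of the compact set $\prod_{s=0}^T\widetilde{\mathcal K}_{\langle\theta+s\rangle}$. The near ones form a union, over $w$, of relatively open sets. The far ones therefore form a compact set, on which $D$ is continuous and, by Lemma 4, positive. Since there are finitely many phases, there is $\delta>0$ such that $D(\xi)\ge\delta$ for every far segment.

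Given a solution, (5a) shows that $\xi_t=(\phi(t),\dots,\phi(t+T))$ is a segment of phase $t\bmod T$. Its output is $\psi_{\langle t\rangle}$, so it is near exactly when (6) holds. The sequence $V(\phi(t))$ is nonnegative and, by (c) and (3), nonincreasing. Hence, for every $n$,
$$\sum_{t=0}^{n-1}D(\xi_t)=\sum_{t=0}^{T-1}V(\phi(t))-\sum_{t=n}^{n+T-1}V(\phi(t))\le T\,V(\phi(0)).$$
All terms on the left are nonnegative, so at most $T\,V(\phi(0))/\delta$ instants $t$ have $\xi_t$ far.

*Conditions (5b) and (5c):* For every $\varepsilon>0$, condition (6) holds for all large $t$. In particular $\widetilde{\mathcal W}\ne\varnothing$, so the minima over the compact sets $\widetilde{\mathcal W}_{\langle t\rangle}$ exist. Both are eventually smaller than $\varepsilon$. $\square$

## Appendix B. Proof of Proposition 7

Neither (5a) nor the monotonicity of $V(\phi(t))$ used point (a). Let $v=\inf_tV(\phi(t))$. By compactness, every sequence of instants tending to infinity has a subsequence $t_n$, with constant residue $\theta$ modulo $T$, such that $\phi(t_n)$ tends to some $\mathbf x^0\in\widetilde{\mathcal K}_{\langle\theta\rangle}$. Put $\mathbf x^s=\mathfrak S^s\mathbf x^0$, so that $V(\mathbf x^s)=v$ for all $s$ and $\mathfrak S\phi(t_n)\to\mathbf x^1$.

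If $\mathbf x^1\notin\mathfrak M(\mathbf x^1,\theta)$, point (c) places $\mathfrak M(\mathbf x^1,\theta)$ in the open set $\{V<v\}$. Then (a′) gives $V(\phi(t_n+1))<v$ for large $n$, which is impossible. Hence $\mathfrak M(\mathbf x^1,\theta)=\{\mathbf x^1\}$ by (d), and $\phi(t_n+1)\to\mathbf x^1$ by (a′).

Repeating this step shows that $\phi(t_n+s)\to\mathbf x^s$ for $s=0,\dots,T$, and that $(\mathbf x^0,\dots,\mathbf x^T)$ is a segment of phase $\theta$ with zero loss. By Lemma 4, both $\phi(t_n)$ and $\psi_{\langle t_n\rangle}$ tend to $w_{\langle\theta\rangle}=w_{\langle t_n\rangle}$ for some $w\in\widetilde{\mathcal W}$. The minima in (5b) and (5c) thus exist and tend to zero along $t_n$. Since the initial sequence was arbitrary, both limits follow. $\square$
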